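# BEST-OF-BOTH-WORLDS BANDITS UNDER USER-LEVEL DIFFERENTIAL PRIVACY: TWO WORLDS, TWO MINIMAX RATES

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Stochastic and adversarial bandits with $K$ arms share the minimax regret $\sqrt{KT}$. We show that the two rates separate when differential privacy must protect a user who contributes up to $m$ of the $T$ rounds. Put $\sigma=\min\{T,Km/\epsilon\}$. Under pure user-level $\epsilon$-differential privacy, the minimax regret against oblivious adversaries is
$$\sqrt{KT}+m/\epsilon+\sqrt{K\sigma/\epsilon}+(K\sigma T)^{1/3},$$
up to polylogarithmic factors and the cap $T$. For stochastic losses the last term becomes $(K\sigma^2)^{1/3}$, which can lower the rate by a power of $T$. We also determine both rates under approximate differential privacy, where they separate again. Under either privacy notion, one algorithm attains both rates without knowing the environment, for every order in which users arrive and return. It also has polylogarithmic gap-dependent regret on stochastic instances. Its adversarial component is a new private boosting procedure, each layer of which selects only one arm.

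## 1 INTRODUCTION

A bandit learner repeatedly chooses one of $K$ arms and sees the loss of that arm alone. The losses may be independent samples from fixed distributions, or an adversary may write them down in advance. The minimax regret has order $\sqrt{KT}$ in both cases. Best-of-both-worlds algorithms attain this rate and also exploit the gaps of a stochastic instance (Bubeck & Slivkins, 2012; Zimmert & Seldin, 2021).

Anonymous (2026) introduced this objective under global differential privacy (DP). Their algorithm PrivDaS has adversarial regret $\widetilde O(\sqrt{KT/\epsilon})$ and stochastic regret $\widetilde O(\sum_i1/\Delta_i+K/\epsilon)$. It protects a single round. As its authors note, this does not cover a person who takes part in several rounds.

Replacing $\epsilon$ by $\epsilon/m$ protects $m$ rounds, but the resulting bounds say nothing until $T>Km/\epsilon$. Tossou & Dimitrakakis (2016) asked whether a dependence sublinear in $m$ is possible. This leads to our question: what does protecting a *user* cost in each environment, and can one learner pay only that cost in both?

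We answer both parts up to polylogarithmic factors. The table shows the answer for $\epsilon=1$, $K=T^{1/5}$ and $m=T^{3/5}$.

| | Stochastic | Adversarial |
|---|---|---|
| Minimax regret without privacy | $T^{3/5}$ | $T^{3/5}$ |
| Earlier bounds, run with $\epsilon/m$ | $T^{4/5}$ | $T^{9/10}$ |
| **Minimax regret, approximate DP** | $T^{3/5}$ | $T^{19/30}$ |
| **Minimax regret, pure DP** | $T^{3/5}$ | $T^{2/3}$ |

The separation comes from the privacy cost of exploration. Naming one good arm requires few users. A learner that avoids exploring bad arms also reveals *which* arms are bad, and under pure DP this requires about $K/\epsilon$ informative users. In a stochastic environment, arms with large gaps are exposed by the first users to arrive. An adversary can scatter the informative users over the whole horizon.

Two difficulties arise in matching this obstruction. The learner must compete with the best arm much more accurately than it can publish the losses of all arms. It must also follow arms that revive, although a returning user may influence every one of its decisions.

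**Contributions.** We determine the adversarial and stochastic minimax regret under pure and approximate user-level DP. The lower bounds lose only constants, and they separate the two environments polynomially. We give one algorithm, User-level Detect-and-Switch (UserDaS), that is near-optimal in both. In particular, regret $o(T)$ is possible in both environments once $T$ exceeds $(K+m)/\epsilon$ by a polylogarithmic factor.

## 2 RELATED WORK

**Best-of-both-worlds bandits.** Detect-and-switch is due to Bubeck & Slivkins (2012) and was refined by Auer & Chiang (2016). From Anonymous (2026) we take its private outline: elimination, AboveThreshold audits, and a private fallback. We also follow their accounting of privacy along a fixed transcript.

**Private stochastic and adversarial bandits.** For $m=1$ the stochastic rate is $\widetilde\Theta(\sqrt{KT}+K/\epsilon)$ (Sajed & Sheffet, 2019; Azize & Basu, 2022). Asi et al. (2025) obtain adversarial regret $O(\sqrt{KT/\epsilon})$.

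The closest analysis to ours is that of Luu (2026), who treats stochastic bandits under *joint* DP with one round per person. That work separates selecting one arm from estimating all arms, and it finds cube-root terms. Our stochastic mode uses the same separation. Our lower bounds share its plan: low regret correlates pull counts with the instance, and packing or fingerprinting limits the correlation (Tardos, 2008; Bun et al., 2014). We add losses that are correlated within a user, and a fingerprinting score whose variance is controlled by the regret.

**User-level privacy.** Huang et al. (2023) study federated linear contextual bandits, and Riyazat & Ukwatta (2026) clip user contributions in Thompson sampling. Our mean estimator combines known ideas. These are concentration within a user (Levy et al., 2021), Huber-type estimation (Zhao et al., 2024), and propose-test-release (Dwork & Lei, 2009). Ghazi et al. (2021) showed that approximate DP can need far fewer users than pure DP.

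**Ingredients of the adversarial learner.** We use tree counters (Dwork et al., 2010; Chan et al., 2011) and average out their noise against an oblivious adversary, as in Agarwal & Singh (2017). The isolation step follows Valiant & Vazirani (1986). Betting with exponentially small downside appears in Kapralov & Panigrahy (2011). Peng & Zhang (2023) stack learners with small pools of experts to save memory.

## 3 PROBLEM SETTING

Let $T\ge K\ge2$, $m\ge1$ and $0<\epsilon\le1$. Either $\delta=0$ or $0<\delta\le T^{-2}$. A *schedule* assigns a user $u_t$ to each round, with at most $m$ rounds per user. It is public and fixed in advance. In round $t$ the learner sees $u_t$, selects $I_t\in[K]$, and observes $\ell_{t,I_t}\in[0,1]$. It need not know future arrivals.

**Stochastic environment.** The entries $\ell_{t,i}$ are independent, and their law depends only on $i$. Write $\mu_i$ for the means and $\Delta_i=\mu_i-\min_j\mu_j$. The regret is $R_T^{\rm sto}=\mathbb E\sum_t\Delta_{I_t}$.

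**Oblivious adversarial environment.** A table $L=(\ell_{t,i})$ is fixed in advance. The regret is $R_T^{\rm adv}=\mathbb E\sum_t\ell_{t,I_t}-\min_i\sum_t\ell_{t,i}$.

**Definition 3.1 (User-level privacy).** A learner is user-level $(\epsilon,\delta)$-DP if, for every schedule, all tables $L,L'$ that differ only in the rounds of one user, and every $E\subseteq[K]^T$,
$$\Pr\nolimits_L(I_{1:T}\in E)\le e^\epsilon\Pr\nolimits_{L'}(I_{1:T}\in E)+\delta .$$

**The rates.** The symbols $\lesssim$ and $\asymp$ hide absolute constants. Set
$$(V_s,V_a)=\begin{cases}(K,K),&\delta=0,\\(1,\sqrt K),&\delta>0,\end{cases}\qquad \sigma_s=\min\Big\{T,\frac{V_sm}{\epsilon}\Big\},\qquad \sigma_a=\min\Big\{T,\frac{V_am}{\epsilon}\Big\}.$$
With $W=K\sqrt m/\epsilon$, define
$$\Psi=\min\{(KT^2)^{1/3},(KTW^2)^{1/4}\}+\min\{(KT/\epsilon)^{1/2},(KW^2/\epsilon)^{1/3}\},$$
$$\Phi^{\rm adv}=\sqrt{KT}+m/\epsilon+\sqrt{K\sigma_a/\epsilon}+(K\sigma_aT)^{1/3}+\Psi,\tag{1}$$
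$$\Phi^{\rm sto}=\sqrt{KT}+m/\epsilon+\sqrt{K\sigma_s/\epsilon}+(K\sigma_s^2)^{1/3}+\Psi.\tag{2}$$

We always have $\Psi\le\sqrt{KT}+2W$. Two simplifications follow.

- For $\delta=0$, the term $\Psi$ can be dropped, because either $\sigma_s=T$ or $\sqrt{K\sigma_s/\epsilon}=W$.
- For $\delta>0$, we have $\Phi^{\rm sto}\asymp\sqrt{KT}+m/\epsilon+\Psi$. Indeed, $(K\sigma_s^2)^{1/3}\le K+m/\epsilon$ and $\sqrt{K\sigma_s/\epsilon}\le\Psi+m/\epsilon$.

Finally, let $J=\lceil\log_2T\rceil$. Put $\Lambda=C_0J$ if $\delta=0$ and $\Lambda=C_0\lceil\log_2(1/\delta)\rceil$ otherwise. Here $C_0$ is a sufficiently large absolute integer.

## 4 METHODOLOGY

UserDaS begins in a stochastic mode and may switch once to an adversarial mode. Appendix A specifies both completely. They are calibrated through
$$\gamma(y,\tau)=K\Big(\frac{\tau}{y^2}+\frac1{\epsilon y}\Big).$$
Up to logarithms, this is the fraction of $\tau$ rounds spent on exploration in order to notice, privately, that some arm has gained $y$.

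**Surveys and the champion.** The stochastic mode works in blocks, and most rounds play a privately selected *champion*. Some blocks also run a *survey*, which estimates all active means and eliminates arms. Under pure DP each user is surveyed on a single arm. Surveys start only when a block contains enough users, so the champion keeps the regret low in the meantime.

**The certificate.** Every arm is audited at a small rate. One AboveThreshold instance per block checks the learner's regret against all arms. An eliminated arm must continue to fall behind the learner. Its certified deficit in one block pays for sparser audits in the next.

**Adversarial mode.** The fallback is a stack of polylogarithmically many layers. Each layer takes a base strategy and removes a $1/\mathrm{polylog}$ fraction of its expected regret, in three steps.

1. *Dilution.* Coarse private counters halve the exploration weight of an arm each time it falls further behind the base.
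2. *Nomination.* The layer watches a random subset of arms and selects the first whose weighted gain crosses a random threshold.
3. *Betting.* It moves probability to that arm, starting from an exponentially small stake, and stops once it has made a profit.

A layer nominates at most once during the whole horizon. Hence a user can influence only polylogarithmically many selections, however often that user returns.

> **Algorithm 1** UserDaS: sketch
>
> For each block:
> 1. In each round, play an audit, a survey sample, or the champion.
> 2. After each round, test the certificate. If it fails, run the adversarial mode on all remaining rounds.
> 3. At the end of a survey block, eliminate arms. At the end of every block, select a new champion.

**Theorem 4.1 (Privacy).** *UserDaS is user-level $(\epsilon,\delta)$-DP.*

The proof is in Appendix C.

## 5 MAIN RESULTS

The upper bounds hold for every schedule. The proofs are in Appendix E.

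**Theorem 5.1 (Adversarial regret).** *On every oblivious table, UserDaS has $R_T^{\rm adv}\lesssim\Lambda^{30}\,\Phi^{\rm adv}$.*

**Theorem 5.2 (Stochastic regret).** *On every stochastic instance, UserDaS has $R_T^{\rm sto}\lesssim\Lambda^{15}\,\Phi^{\rm sto}$. If the optimal arm is unique, then also*
$$R_T^{\rm sto}\lesssim\Lambda^{24}\Big(\sum_{i:\Delta_i>0}\frac1{\Delta_i}+\Pi\Big),\qquad \Pi=\frac{m+K\sqrt m}{\epsilon}+\mathbf 1\{\delta=0\}\,K\Big(\frac m\epsilon\Big)^{2/3}.$$

**Theorem 5.3 (Lower bounds).** *Let users arrive in consecutive sessions of $m$ rounds. Every user-level $(\epsilon,\delta)$-DP learner has worst-case regrets*
$$\sup R_T^{\rm adv}\gtrsim\min\{T,\Phi^{\rm adv}\},\qquad \sup R_T^{\rm sto}\gtrsim\min\{T,\Phi^{\rm sto}\}.$$

Thus (1) and (2), capped at $T$, are the minimax rates up to powers of $\Lambda$. Substitution gives the table in Section 1. Both rates are $O(K^{1/3}T^{2/3}+\sqrt{KT/\epsilon}+m/\epsilon)$, which gives the threshold $(K+m)/\epsilon$ for sublinear regret.

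At $m=1$ both capped rates have order $\min\{T,\sqrt{KT}+K/\epsilon\}$. The separation is therefore caused by repeated participation.

### 5.1 PROOF SKETCHES

**Stochastic regret.** Before surveys are possible, the learner audits all arms equally. Keeping the champion's regret below $x$ during this period costs $\sigma_s\gamma(x,\sigma_s)$. Equating this cost with $x$ gives the two $\sigma_s$ terms in (2). Afterward, elimination reduces the audit cost, and the certificate holds with high probability.

**Adversarial regret.** A private counter for all $K$ arms has error at least of order $\sigma_a$. Exploration guided by it costs $\sigma_a\gamma(x,T)$, which gives the two $\sigma_a$ terms in (1). Dilution cannot hide a good comparator, because an arm that recovers from a deficit must make a large weighted gain. With probability $1/\mathrm{polylog}$, the nomination isolates an arm that continues to gain. An unsuccessful bet costs almost nothing in expectation.

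**Lower bounds.** A low-regret learner must sample each apparently good arm often, since it might be slightly better than the rest. If privacy prevents it from telling good arms from bad ones, it samples the bad arms often too.

**Remark 5.4 (Logarithmic factors).** The exponents of $\Lambda$ are large and have not been optimized. At $m=1$, the gap-dependent bound of Anonymous (2026) has fewer logarithms than ours.

## 6 DISCUSSION

User-level privacy makes adversarial bandits polynomially harder than stochastic bandits. Adapting between the two still costs at most polylogarithmic factors.

Several questions remain. We do not determine the logarithmic factors, and we do not treat adaptive adversaries or private schedules. The pure-DP algorithm runs in polynomial time. For $\delta>0$, we do not claim an efficient implementation of the distance test in Appendix A.3.

## A COMPLETE ALGORITHM SPECIFICATION

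The private primitives are recalled in Appendix B.

### A.1 Calibration

If $T<(K+m)/\epsilon$, the learner always plays arm 1. All upper bounds then hold, since $\Phi^{\rm sto}$, $\Phi^{\rm adv}$ and $\Pi$ are at least $T/2$. For the algorithm and its analysis we therefore assume $T\ge(K+m)/\epsilon$. This gives $K/\epsilon\le\Phi^{\rm sto}\le\Phi^{\rm adv}\lesssim T$.

For $c\ge1$ we have $\gamma(cy,\tau)\le\gamma(y,\tau)/c$. Comparing $x=\Phi^{\rm adv}$ with each term of (1) gives
$$\gamma(x,T)\le2,\qquad \gamma(x,T)\min\{T,W^2/x\}\le2x,\qquad \gamma(x,T)\,\sigma_a\le2x.\tag{3}$$

Write $\Phi^{\rm sto}(n)$ and $\sigma_s(n)$ for the quantities with $n$ in place of $T$. Put $x_n=\Phi^{\rm sto}(n)+K/\epsilon$. Then $x_n\le x_{2n}\le2x_n$, $x_n\lesssim\sqrt{Kn}+\Pi$, and
$$\gamma(x_n,n)\le2,\qquad \gamma(x_n,n)\min\{n,W^2/x_n\}\le2x_n,\qquad \gamma(x_n,\sigma_s(n))\,\sigma_s(n)\le2x_n.\tag{4}$$

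### A.2 Stochastic mode

Time is divided into *epochs*. Each epoch has $J+1$ blocks of a common length $n$, and $n=1,2,4,\ldots$ in successive epochs. The last block is cut at the horizon. There are at most $(J+1)^2$ blocks, each with $n\le T$.

The state consists of an active set $\mathcal A$, a radius $d$, a champion $i_\circ$, and certified gaps $a_i$. Initially $\mathcal A=[K]$, $d=1$, $i_\circ=1$ and $a_i=0$. The state changes only between blocks. Let $a_i^-$ be the value of $a_i$ during the previous block, or $0$ in the first block. Set
$$\epsilon_s=\epsilon/\Lambda^2,\qquad S=\Lambda^{14}x_n,\qquad S_i=S+na_i^-,\qquad p_i=\Lambda^5\gamma(S_i,n)/K.$$

The block is a survey if
$$n\ge\Lambda^{11}V_sm/\epsilon\quad\text{and}\quad nd\ge\Lambda^{11}\big(\sqrt{|\mathcal A|n}+W+W^2/x_n\big).\tag{5}$$
In that case put
$$N=\Lambda^{10}\Big(\frac1{d^2}+\frac1{\epsilon d}+\frac{m|\mathcal A|}{\epsilon^2d^2n}\Big),\qquad q=\frac{|\mathcal A|N}{n}.$$
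Otherwise put $q=0$. By (4) and (5), $q+\sum_ip_i\le3/\Lambda+2/\Lambda^9\le1$.

**Sampling.** Each round is independently an audit of arm $i$ with probability $p_i$, a survey round with probability $q$, and a champion round otherwise. If $\delta=0$, a survey round plays an arm drawn uniformly from $\mathcal A$ *once per user and block*. If $\delta>0$, it plays a fresh uniform arm of $\mathcal A$.

**Certificate.** Number the rounds of the block from 1. Let $\widehat L_i(t)$ be the sum of the audited losses of arm $i$ through round $t$, divided by $p_i$. After each round, submit
$$Q_i(t)=\frac1{S_i}\Big(\sum_{s\le t}\ell_{s,I_s}-\widehat L_i(t)+ta_i\Big),\qquad i\in[K],$$
to the block's AboveThreshold instance. It has threshold $1/4$, sensitivity $2\epsilon/\Lambda^4$ and budget $\epsilon_s$. If it fires, switch to the adversarial mode.

**Update.** After a complete survey, obtain estimates $\widehat\mu_i$ from A.3. Eliminate each $i$ with $\widehat\mu_i>\min_{j\in\mathcal A}\widehat\mu_j+3d/8$ and set $a_i=d/4$. Then halve $d$.

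After every complete block, select $i_\circ$ from the updated $\mathcal A$ by the exponential mechanism. The scores are $\widehat L_i(n)/S$, the sensitivity is $2\epsilon/\Lambda^4$, and the budget is $\epsilon_s$.

**Caps.** Put $v=1$ if $\delta=0$ and $v=|\mathcal A|$ otherwise. Let
$$\bar c=2mq/v+\Lambda,\qquad \bar v=\min\{v,\,2mq+\Lambda\}.$$
Within a block, a user may receive at most:

- $2mp_i+\Lambda$ audits of arm $i$;
- $\bar c$ survey rounds on any one arm;
- survey rounds on $\bar v$ distinct arms.

The learner switches before any round that would violate a cap.

### A.3 Survey release

Let $c_{u,i}$ and $s_{u,i}$ be the number and the sum of user $u$'s survey losses on arm $i$. Put $N_i=\sum_uc_{u,i}$. Switch unless $N/2\le N_i\le2N$ for all $i\in\mathcal A$. Define
$$B=4\sqrt{\Lambda\bar c},\qquad k=\Lambda/\epsilon_s,\qquad \phi_i(z)=\sum_u\operatorname{clip}_{[-B,B]}(c_{u,i}z-s_{u,i}).$$
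The function $\phi_i$ is continuous and nondecreasing on $\mathbb R$.

Call the survey data *regular with center* $\mu\in[0,1]^{\mathcal A}$ if, for all $u$ and $i$,
$$|s_{u,i}-c_{u,i}\mu_i|\le B/4,\qquad \Big|\sum_u(s_{u,i}-c_{u,i}\mu_i)\Big|\le\sqrt{\Lambda N}.$$

- If $\delta=0$, choose each $\widehat\mu_i$ from $\{0,1/T,\ldots,1\}$ by the exponential mechanism. The score is $|\phi_i|$, the sensitivity is $2B$, and the budget is $\epsilon_s$.
- If $\delta>0$, let $\mathrm{dist}$ be the least number of users whose losses must change to make the data regular. Switch if $\mathrm{dist}+\mathrm{Lap}(1/\epsilon_s)>k/2$. Otherwise let $\widehat\mu_i$ be the smallest zero of $\phi_i$ plus independent $\mathrm{Lap}\big(8B\sqrt{\bar v}/(N\epsilon_s)\big)$ noise.

### A.4 Adversarial mode

Restart the clock, keeping the parameter $T$. With $x=\Phi^{\rm adv}$, set
$$M=\Lambda^6,\quad \kappa=\Lambda^{-5},\quad \epsilon_a=\epsilon/\Lambda^8,\quad \alpha_l=\Lambda^{20}x+(1-\kappa/2)^lT,\quad o_l=\Lambda^{13}\gamma(\alpha_l,T).$$
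By (3), $\sum_{l=1}^Mo_l\le2/\Lambda$.

Before round $t$ the learner computes distributions $\rho^0_t,\ldots,\rho^M_t$ on the arms. The first is the point mass on arm 1, and layer $l$ computes $\rho^l_t$ from its *base* $\rho^{l-1}_t$. Independently of everything else, layer $l$ *owns* the round with probability $o_l$. A round with no owner is played from $\rho^M_t$.

We now describe layer $l$. It uses its own independent randomness and reads losses only in rounds that it owns.

**Initialization.** Draw $U$ uniformly from $\{\alpha_l,2\alpha_l,\ldots,2^J\alpha_l\}$. Independently draw $h$ and $r$ uniformly from $[2J+1]$. Put each pair $(i,j)\in[K]\times\{0,\ldots,J\}$ on a *watch list* independently with probability $2^{-r}$. Set
$$\lambda=U/\Lambda,\quad p=\Lambda^{13}\gamma(U,T)/K,\quad c_1=2mp+\Lambda,\quad c_2=2mKp+\Lambda,\quad \Gamma=2c_1/p,$$
$$\beta=\frac{2}{p\epsilon_a}\cdot\begin{cases}c_2,&\delta=0,\\ \sqrt{c_1c_2},&\delta>0,\end{cases}\qquad D=\Lambda U+\Lambda^2\beta.$$

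**Probes.** Each arm has a *level*, initially 0. An arm at level $j$ has weight $w_{t,i}=2^{-j}$. An owned round is a probe of arm $i$ with probability $pw_{t,i}/o_l$. These probabilities sum to at most one. Other owned rounds are played from the base.

A probe of $i$ tosses a fair coin. On heads it plays from the base and sets $\widehat y_{t,i}=2\ell_{t,I_t}/p$. On tails it plays $i$ and sets $\widehat y_{t,i}=-2\ell_{t,i}/p$. In all other rounds $\widehat y_{t,i}=0$.

In this layer a user may receive at most $c_1$ probes of one arm and $c_2$ probes in total. If a probe would violate a cap, the learner stops all mechanisms and plays arm 1 from then on.

**Dilution.** For each $i$, a tree counter with noise scale $\beta$ releases an estimate $\widetilde Y_i(t)$ of $\sum_{s\le t}\widehat y_{s,i}$. An arm at level $j$ moves to level $j+1$ after round $t$ if $\widetilde Y_i(t)\le-(j+1)D$.

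**Nomination.** Let $\widehat Y_{i,j}(t)$ be the sum of $\widehat y_{s,i}$ over the rounds $s\le t$ in which $i$ has level $j$. After each round, submit these sums for all watched pairs to one AboveThreshold instance. It has threshold $(h+\frac14)U$, sensitivity $\Gamma$ and budget $\epsilon_a$. If it fires on $(i,j)$, arm $i$ becomes the *nominee*, and the bet is *live* from the next round.

**Bet.** Let $X_t$ be the sum of the nominee's $\widehat y_{s,i}$ over live rounds $s\le t$. After each live round, submit $X_t$ to a second AboveThreshold instance, with threshold $U/4$, sensitivity $\Gamma$ and budget $\epsilon_a$. When it fires, the bet ends permanently.

A tree counter with noise scale $\Gamma/\epsilon_a$, running from round 1, releases $X_t+Z_t$. Here $Z_t$ is its noise and $Z_0=0$. Let $\zeta_t=\mathbb E[e^{Z_t/\lambda}\mid U]\ge1$, a known number. In a live round, put
$$\xi_t=\frac1{\zeta_{t-1}}\exp\Big(\frac{X_{t-1}+Z_{t-1}}{\lambda}-\frac\Lambda4-1-\frac tT\Big),$$
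$$\rho^l_t=\rho^{l-1}_t+\min\{1,\xi_t\}\,w_{t,i}\,(\mathbf e_i-\rho^{l-1}_t),$$
where $\mathbf e_i$ is the point mass on the nominee. In all other rounds $\rho^l_t=\rho^{l-1}_t$.

## B AUXILIARY TECHNICAL TOOLS

A quantity is *negligible* if it is at most $(T\Lambda)^{O(1)}e^{-\Omega(\Lambda)}$. An event holds *with high probability* (whp) if its complement has negligible probability. Union bounds over $(T\Lambda)^{O(1)}$ events are implicit.

No implied constant depends on $C_0$. We choose $C_0$ last, so that $J/\Lambda$ is below any required constant and every negligible quantity is below $(T\Lambda)^{-10}$.

We use the following standard facts (Dwork & Roth, 2014; Freedman, 1975).

**AboveThreshold.** With sensitivity $s$ and budget $\epsilon'$, this mechanism adds $\mathrm{Lap}(2s/\epsilon')$ noise to its threshold and $\mathrm{Lap}(4s/\epsilon')$ noise to each query. It fires and halts at the first noisy query above the noisy threshold. Changing every query by at most $s$ changes the probability of any output by a factor of at most $e^{\epsilon'}$. Whp, every comparison is correct up to $6\Lambda s/\epsilon'$.

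**Exponential mechanism.** It selects $z$ with probability proportional to $\exp(-\epsilon'\,\mathrm{score}(z)/(2s))$ and has the same likelihood guarantee. With at most $T+1$ candidates, the selected score is whp within $O(\Lambda s/\epsilon')$ of the minimum.

**Tree counter.** It releases the sum over each dyadic time interval, plus independent Laplace noise, when that interval ends. Each round lies in $J+1$ intervals. Each prefix estimate adds at most $J+1$ releases.

**Concentration.** A martingale with increments bounded by $b$ and total conditional variance at most $V$ stays within $O(\sqrt{\Lambda V}+\Lambda b)$ of its start whp. Among $m$ trials with conditional success probabilities at most $p$, more than $2mp+\Lambda$ succeed with probability at most $e^{-\Lambda}$. Hence whp no cap is violated.

## C PRIVACY ANALYSIS

**Lemma C.1 (Stability of a survey).** *Suppose the counts satisfy the caps and $N/2\le N_i\le2N$. Suppose the data differ in at most $k$ users from a data set that is regular with center $\mu$. Put $\omega=B/(2\bar c)$. Then*
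$$\sqrt{\Lambda N}+kB\lesssim N\omega/\Lambda^2.\tag{6}$$
*On the window $|z-\mu_i|\le\omega$, the function $\phi_i$ has slope at least $N/4$ and satisfies*
$$|\phi_i(z)-N_i(z-\mu_i)|\le\sqrt{\Lambda N}+2kB.\tag{7}$$
*Its zero is unique and lies in the window. If two such data sets, with the same center, differ in one user, their zeros differ by at most $8B/N$.*

*Proof.* Since $|\mathcal A|/v\le V_s$, condition (5) gives
$$\bar c/N\le2mV_s/n+\Lambda/N\le\epsilon/\Lambda^8.$$
Thus $N\ge\Lambda^5k\bar c$. Inequality (6) follows from $N\omega=NB/(2\bar c)=2\sqrt{\Lambda N}\sqrt{N/\bar c}$.

In the window, no unchanged user is clipped. The slope is therefore at least $N_i-k\bar c\ge N/4$. Each changed user moves $\phi_i$ by at most $2B$, which proves (7). By (6) and (7), $\phi_i$ has opposite signs at the two ends of the window. The remaining claims follow from monotonicity and the slope bound. ∎

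**Proof of Theorem 4.1.** Fix tables $L,L'$ that differ on one user. Fix all coins except the internal randomness of the private primitives. The *transcript* lists the outputs of these primitives. It determines every action, count, parameter and query function, and the caps hold along every transcript.

The primitives use independent randomness. Hence the log-likelihood ratio of a transcript under $L$ and $L'$ is a sum with one term per primitive, evaluated on the queries which that transcript determines. When $\delta>0$, set aside the dilution counters and the releases $\widehat\mu_i$. We first bound all other terms on every transcript.

*Stochastic mode.* The user changes $Q_i(t)$ by at most $(3m+\Lambda/p_i)/S_i\le2\epsilon/\Lambda^4$. The same bound holds for the champion's scores, since active arms have $S_i=S$. When $\delta=0$, the user affects only one function $\phi_i$, by at most $2B$. When $\delta>0$, the user changes $\mathrm{dist}$ by at most 1. The total over all blocks is at most $3(J+1)^2\epsilon_s\le\epsilon/4$.

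*Adversarial mode.* Each probe of the user changes one value $\widehat y_{t,i}$ by at most $2/p$. Every AboveThreshold query concerns one arm, so it changes by at most $\Gamma$. The bet counter contributes at most $(J+1)\epsilon_a$. When $\delta=0$, the same holds for the $K$ dilution counters together. The total over all layers is at most $M(2J+4)\epsilon_a\le\epsilon/4$.

This proves the theorem for $\delta=0$.

Now let $\delta>0$ and draw the transcript under $L$. A survey with $\mathrm{dist}>k-1$ passes its test with probability at most $e^{1-\Lambda/2}$. Except with probability $\delta/2$, no such survey passes.

Consider the other Laplace releases that were set aside. For each one, let $b$ be the difference of its centers under $L$ and $L'$, divided by its noise scale. This number is determined by the earlier transcript.

- A survey with $\mathrm{dist}\le k-1$ contributes at most $\epsilon_s^2$ to $\sum b^2$, by Lemma C.1 and the cap $\bar v$.
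- A layer contributes at most $(J+1)\epsilon_a^2$. Indeed, at each depth of the trees, the squares of the user's probe counts sum to at most $c_1c_2$.

Each survey halves $d$, and (5) requires $d\ge\Lambda^{11}/\sqrt T$. There are therefore at most $J$ surveys, and $\sum b^2\le\eta:=\epsilon^2/\Lambda^3$.

The log-likelihood ratio of one such release lies in $[-|b|,|b|]$. Its conditional mean is $e^{-|b|}+|b|-1\le b^2/2$. Hoeffding's lemma and the exponential supermartingale bound the sum by
$$\eta/2+\sqrt{2\eta\log(2/\delta)}\le\epsilon/4,$$
except with probability $\delta/2$. The full log-likelihood ratio thus exceeds $\epsilon$ with probability at most $\delta$. This implies Definition 3.1. ∎

## D PROOFS OF LEMMAS

### D.1 Stochastic mode

We have $n/p_i\le S_i^2/\Lambda^5$ and $1/p_i\le S_i/\Lambda^5$. On any table, whp,
$$\Big|\widehat L_i(t)-\sum_{s\le t}\ell_{s,i}\Big|\lesssim S_i/\Lambda^2.\tag{8}$$
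The certificate's comparison error is whp at most $12/\Lambda$. Put
$$E_i(t)=\sum_{s\le t}(\ell_{s,I_s}-\ell_{s,i})+ta_i.$$
Then, whp,
$$Q_i(t)\text{ passes}\ \Rightarrow\ E_i(t)\le S_i/2,\qquad Q_i(t)\text{ fires}\ \Rightarrow\ E_i(t)\ge S_i/8.\tag{9}$$

**Lemma D.1 (Survey accuracy).** *In a stochastic environment, a survey run to completion whp passes the checks of A.3 and has $|\widehat\mu_i-\mu_i|\le d/16$ for all $i\in\mathcal A$.*

*Proof.* Condition on the state at the start of the block. The counts $c_{u,i}$ are independent across users, and $\mathbb EN_i=N$. Truncating them at $\bar c$ has negligible effect. Since $N\ge\Lambda^5\bar c$, concentration gives $N/2\le N_i\le2N$ whp.

The sampling is independent of the block's losses. By Hoeffding's inequality, the data are whp regular with the true means as center. In particular, the distance test passes whp.

If $\delta>0$, (7) and the Laplace tail give, whp,
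$$|\widehat\mu_i-\mu_i|\lesssim\big(\sqrt{\Lambda N}+kB\sqrt{\bar v}\big)/N.\tag{10}$$

If $\delta=0$, some grid point has score at most $\sqrt{\Lambda N}+1$, because $\phi_i$ is $T$-Lipschitz. So whp $|\phi_i(\widehat\mu_i)|\lesssim\sqrt{\Lambda N}+kB$. By (6), (7) and monotonicity, $\widehat\mu_i$ lies in the window. Now (7) gives (10) again.

Finally, $\bar c\bar v\lesssim\Lambda(mq+\Lambda)$. The right side of (10) is therefore at most a constant times
$$\sqrt{\frac\Lambda N}+\frac{\Lambda^4}{\epsilon}\sqrt{\frac{m|\mathcal A|}{nN}}+\frac{\Lambda^5}{\epsilon N}\lesssim\frac d\Lambda.\qquad∎$$

Call the state of a block *valid* if:

- all optimal arms are active, and all active arms have $\Delta_i\le d$;
- every eliminated arm has $a_i\le\Delta_i\le4a_i$;
- $n\Delta_{i_\circ}\le C_1S/\Lambda$, for a suitable absolute constant $C_1$.

Let $\mathcal A'$ and $d'$ be the active set and radius at the start of the current epoch. There are at most $J$ surveys, and only surveys change $(\mathcal A,d)$. The last block of every completed epoch therefore fails (5). Consequently, in every block,
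$$n\le2\Lambda^{11}V_sm/\epsilon\qquad\text{or}\qquad nd'\le4\Lambda^{11}\big(\sqrt{|\mathcal A'|n}+W+W^2/x_n\big).\tag{11}$$
For the same reason, every arm with $a_i^-=0$ belongs to $\mathcal A'$.

**Lemma D.2 (No false switch).** *In a stochastic environment, whp all states are valid, no switch occurs, and every block satisfies*
$$\mathrm{cost}:=n\Delta_{i_\circ}+nqd+n\sum_ip_i\Delta_i\lesssim S/\Lambda.$$

*Proof.* The first state is valid. Suppose all states so far are valid. The champion's term is then bounded as required. In a survey, (5) gives
$$nqd\le\Lambda^{10}\Big(\frac{|\mathcal A|}d+\frac K\epsilon+\frac{W^2}{nd}\Big)\le3\Lambda^{10}x_n.$$

If $a_i^->0$, then $n\Delta_i\le4S_i$, so
$$np_i\Delta_i\le4\Lambda^5(n/S_i+1/\epsilon).\tag{12}$$
These terms sum to at most $8\Lambda^5x_n$.

Arms with $a_i^-=0$ contribute at most $\Lambda^{-9}nd'\gamma(x_n,n)$. We bound this using (4) and (11).

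- In the first case of (11), $n\le2\Lambda^{11}\sigma_s(n)$. Hence $n\gamma(x_n,n)\le8\Lambda^{22}x_n$.
- In the second case, use $W\le x_n+W^2/x_n$ and $d'\le1$ to get $nd'\lesssim\Lambda^{11}(x_n+\min\{n,W^2/x_n\})$. Hence $nd'\gamma(x_n,n)\lesssim\Lambda^{11}x_n$.

In both cases $\mathrm{cost}\lesssim\Lambda^{13}x_n=S/\Lambda$.

Since $a_i\le\Delta_i$, each increment of $E_i$ has conditional mean at most $\mathrm{cost}/n$. Whp, $E_i(t)\le\mathrm{cost}+O(\sqrt{\Lambda n}+\Lambda)<S/8$ throughout the block. By (9), the certificate does not fire.

By Lemma D.1, an arm eliminated after this block has gap in $[d/4,d]$, and a survivor of a survey has gap at most $d/2$. For active arms, (8) and Hoeffding's inequality give $|\widehat L_i(n)-n\mu_i|\lesssim S/\Lambda$. The exponential mechanism loses $O(1/\Lambda)$ in score. The new champion thus has gap $O(S/(n\Lambda))$, with a constant independent of $C_1$. Block lengths at most double and $S$ does not decrease, so the next state is valid. ∎

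### D.2 One adversarial layer

Fix a table of $T$ rounds and a comparator $i^\star$. We analyze the adversarial mode with its caps removed, which changes the expected regret negligibly. Higher layers then have no influence on lower layers.

For layer $l$, define
$$y_{t,i}=w_{t,i}\big(\langle\rho^{l-1}_t,\ell_t\rangle-\ell_{t,i}\big),\qquad Y_i(t)=\sum_{s\le t}y_{s,i},\qquad G=\sum_t\big(\langle\rho^{l-1}_t,\ell_t\rangle-\ell_{t,i^\star}\big).$$
Let $Y_{i,j}(t)$ be the part of $Y_i(t)$ accumulated at level $j$. The *peak* of $(i,j)$ is $\max_tY_{i,j}(t)$.

The variable $y_{t,i}$ is predictable. Given the past, $\widehat y_{t,i}$ has mean $y_{t,i}$, second moment at most $4/p$, and magnitude at most $2/p$. The parameters satisfy
$$T/p\le\lambda^2/\Lambda^{11},\qquad 1/p\le\lambda/\Lambda^{12},\qquad \Gamma/\epsilon_a\le6\lambda/\Lambda^3.\tag{13}$$
Hence the following *accuracy event* holds whp:

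- every interval sum of $\widehat y_{t,i}-y_{t,i}$ has magnitude at most $\lambda$;
- both AboveThreshold instances compare correctly up to $\lambda$;
- $|\widetilde Y_i(t)-Y_i(t)|\le D/32-1$ for all $i$ and $t$.

**Lemma D.3 (Dilution).** *On the accuracy event, all levels are at most $J$, and $Y_i(T)\ge-(J+2)D$ for every $i$. If $G\ge0$, some pair has peak at least $\min\{G,D/4\}$.*

*Proof.* We have $|y_{t,i}|\le1$. By induction on $t$, every round $t$ at level $j$ satisfies $Y_i(t)\ge-(j+1)D-D/32$. When the arm leaves that level, $Y_i(t)\le-(j+1)D+D/32$.

A completed level therefore has $Y_{i,j}(T)\le-15D/16$. Since $|Y_{i,J}(T)|\le2^{-J}T\le1$, level $J$ is never completed. This proves the first two claims.

Next, $G=\sum_j2^jY_{i^\star,j}(T)$. If the final level of $i^\star$ is 0, then $Y_{i^\star,0}(T)=G$. If it is $j\ge1$, then
$$2^jY_{i^\star,j}(T)\ge(2^j-1)\,15D/16,$$
so $Y_{i^\star,j}(T)\ge D/4$. ∎

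**Lemma D.4 (One layer reduces regret).** *Let $R_l=\mathbb E\sum_t(\langle\rho^l_t,\ell_t\rangle-\ell_{t,i^\star})$. Then*
$$R_l\le(1-\kappa)R_{l-1}+2\kappa\Lambda\alpha_l.$$

*Proof.* Write $y_t$ for the nominee's $y_{t,i}$ in live rounds, and put $y_t=\xi_t=0$ in other rounds. Then
$$R_{l-1}-R_l=\mathbb E\sum_t\min\{1,\xi_t\}\,y_t.$$

*Step 1: removing the minimum.* Before a live round, the second AboveThreshold instance has not fired. So $X_{t-1}$ is at most $U/4$ plus the magnitudes of two of its noises.

It follows that $\xi_t\le e^{-1+\Xi/\lambda}$, where $\Xi$ is a sum of at most $J+3$ independent exponential variables. By (13), each has mean at most $24\lambda/\Lambda^3$. Thus
$$\mathbb E(\xi_t-1)_+\le\mathbb E\xi_t^\Lambda\le e^{-\Lambda}(1-24/\Lambda^2)^{-(J+3)}\le2e^{-\Lambda}.$$
Replacing $\min\{1,\xi_t\}$ by $\xi_t$ has negligible effect.

*Step 2: a potential.* Put
$$F_t=\lambda\exp\big(X_t/\lambda-\Lambda/4-1-t/T\big).$$
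The noise of the bet counter affects neither the base, nor this layer's probes, nor the start and end of the bet. Given $U$, it is independent of the sequence $(X_t,y_t)$. Averaging over it gives
$$\mathbb E[\xi_ty_t]=\mathbb E\big[e^{-1/T}F_{t-1}y_t/\lambda\big].$$

Use (13) and the inequality $e^z\le1+z+z^2$ for $|z|\le1$. In every round,
$$\mathbb E[F_t\mid\text{past}]\le F_{t-1}e^{-1/T}\Big(1+\frac{y_t}\lambda+\frac1T\Big)\le F_{t-1}+e^{-1/T}F_{t-1}\frac{y_t}\lambda.$$
Since $F_0$ is negligible, summing over $t$ yields
$$R_{l-1}-R_l\ge\mathbb EF_T-\text{negligible}.\tag{14}$$
We always have $F_T\ge0$. If the second AboveThreshold instance fires and the accuracy event holds, then $X_T\ge U/4-\lambda$, so $F_T\ge e^{-3}\lambda$.

*Step 3: the scale.* If $G\ge\Lambda\alpha_l$, exactly one possible value of $U$ lies in $(G/(2\Lambda),G/\Lambda]$. The draw of $U$ is independent of $G$, so it takes this value with probability $1/(J+1)$. In that case $\lambda\ge G/(2\Lambda^2)$. On the accuracy event, Lemma D.3 then provides a pair with peak at least $\Lambda U/4\ge(2J+2)U$.

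*Step 4: isolation.* The variables $h,r$ and the watch list are independent of $G$, $U$ and all peaks. Condition on the latter, and suppose some peak is at least $(2J+2)U$.

Let $n_z$ count the pairs with peak at least $zU$. There are at most $2^{2J}$ pairs, and $n_{2J+2}\ge1$. Hence some $z\in[2J+1]$ has $n_{z+1}\ge n_z/2$. With probability $(2J+1)^{-2}$, we have $h=z$ and $2^{r-1}\le n_z<2^r$.

Given this, consider the event that exactly one of these $n_h$ pairs is watched and that its peak is at least $(h+1)U$. Its probability is
$$n_{h+1}2^{-r}(1-2^{-r})^{n_h-1}\ge1/16.$$

*Step 5: the bet succeeds.* Suppose this event and the accuracy event hold. Let $(i,j)$ be the isolated pair, and let $t^\star$ be the first time that $Y_{i,j}\ge(h+1)U$.

All other watched pairs stay below $hU$, so they cannot trigger the nomination. The pair $(i,j)$ triggers it at some time $\tau\le t^\star$. It did not do so one round earlier, and hence
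$$0<Y_{i,j}(\tau)\le(h+\tfrac14)U+2\lambda+1\le(h+\tfrac12)U.$$
Arm $i$ therefore has level $j$ throughout $(\tau,t^\star]$, and $Y_i(t^\star)-Y_i(\tau)\ge U/2$. The second AboveThreshold instance fires by time $t^\star$.

Combining Steps 2–5 gives
$$\mathbb EF_T\ge\frac{e^{-3}\,\mathbb E[G\,\mathbf 1\{G\ge\Lambda\alpha_l\}]}{32\Lambda^2(J+1)(2J+1)^2}-\text{negligible}\ \ge\ \kappa(R_{l-1}-\Lambda\alpha_l)-\text{negligible}.$$
Substitute this into (14). ∎

### D.3 Hard instances

Assume $K\ge400$ and consecutive sessions. Consider the first $\tau\le T$ rounds, which involve $n=\lceil\tau/m\rceil$ users. In this section $N_j$ counts the pulls of arm $j$ in these rounds.

Set $\theta_K=0$ and draw $\theta_1,\ldots,\theta_{K-1}$ independently. Each equals 0 with probability $1/3$ and equals 1 with probability $1/3$. Otherwise it has the arcsine density $1/(\pi\sqrt{\theta(1-\theta)})$ on $(0,1)$. For $0<g\le1/2$, define two models.

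- **Model I (independent rounds).** The losses are independent Bernoulli variables with means $\mu_j=(1+g\theta_j)/2$.
- **Model S (sessions).** Each user $u$ is independently *marked* with probability $g$ and has independent bits $Z_{u,j}\sim\mathrm{Bernoulli}(\theta_j)$. If $u$ is marked and $Z_{u,j}=1$, arm $j$ has loss 1 throughout that user's session. All other losses are independent $\mathrm{Bernoulli}(1/2)$ variables. We use this model only with $\tau=T$.

Fix a private learner. Let $x$ be one plus its worst-case regret, stochastic for Model I and adversarial for Model S.

For a user $u$, the *resampled run* $I'$ replaces all of that user's data by an independent copy given $\theta$. Given $\theta$, it has the same law as the actual run $I$ and is independent of the user's original data.

In both models,
$$g\,\mathbb E\sum_j\theta_jN_j\le6x.\tag{15}$$
This is immediate in Model I. In Model S, the expected regret against arm $K$ is $\frac12\sum_t\Pr(u_t\text{ is marked},\,Z_{u_t,I_t}=1)$. Comparison with the resampled run bounds each probability below by $e^{-\epsilon}(g\,\mathbb E\theta_{I_t}-\delta)$, which gives (15).

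For the next two lemmas, suppose $x\le\tau/80$. Define
$$\Delta=\frac{20x}{\tau}\le\frac14,\qquad n_0=\Big\lfloor\min\Big\{\frac\tau2,\ \frac1{16}\max\Big\{\frac1{\Delta^2},\frac1{\epsilon\Delta}\Big\}\Big\}\Big\rfloor,\qquad H_j=\mathbf 1\{N_j>n_0\},$$
$$\mathcal C=\mathbb E\sum_{j<K}\big(\mathbf 1\{\theta_j=0\}-\mathbf 1\{\theta_j=1\}\big)H_j.$$

**Lemma D.5 (Small correlation forces regret).** *If $\mathcal C\le K/14$, then $g\tau\,\gamma(x,\tau)\lesssim x$.*

*Proof.* Fix $\theta$ with $\theta_j=0$. The losses of arm $j$ are then independent $\mathrm{Bernoulli}(1/2)$ variables, independent of the other arms. Let $f(z)=\Pr(H_j=1)$ when their mean is changed to $z$.

At $z=1/2-\Delta$, the regret is at least $\Delta\,\mathbb E(\tau-N_j)$. Hence $f(1/2-\Delta)\ge0.9$. We compare this with $f(1/2)$ in two ways.

First, the event $\{H_j=1\}$ is decided after at most $n_0$ observations of arm $j$. Each has relative entropy at most $4\Delta^2$. Pinsker's inequality bounds the difference by $\sqrt{2n_0\Delta^2}$.

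Second,
$$f'(z)=\sum_t\big[\Pr(H_j=1\mid\ell_{t,j}=1)-\Pr(H_j=1\mid\ell_{t,j}=0)\big].$$
Let $D_t$ be the event that round $t$ is one of the first $n_0$ pulls of $j$. Outside $D_t$, either $\ell_{t,j}$ is never seen or $H_j=1$ is already decided. Applying privacy to $\{H_j=1\}\cap D_t$ bounds the magnitude of the $t$-th term by $(e^\epsilon-1)\Pr(D_t)+\delta$. So $|f'|\le2\epsilon n_0+\tau\delta$, and the difference is at most $\Delta(2\epsilon n_0+\tau\delta)$.

By the choice of $n_0$, one of these bounds is at most $0.4$. Thus $f(1/2)\ge1/2$, and
$$\mathbb E\sum_{j<K}\mathbf 1\{\theta_j=0\}H_j\ge(K-1)/6\ge K/7.$$

This rules out $n_0=\lfloor\tau/2\rfloor$, since then at most one $H_j$ would be nonzero. Therefore $n_0+1\gtrsim\tau\gamma(x,\tau)/K$. By (15) and the hypothesis,
$$\frac K{14}\le\mathbb E\sum_j\mathbf 1\{\theta_j=1\}H_j\le\frac{6x}{g(n_0+1)}.\qquad∎$$

**Lemma D.6 (Privacy limits correlation).**

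*(a) If $\delta=0$, then $\mathcal C\le\sqrt{2K\epsilon n}$ in Model I and $\mathcal C\le\sqrt{2K\epsilon gn}$ in Model S.*

*(b) In Model S, $\mathcal C\le2\pi\epsilon gn\sqrt K+\pi$.*

*(c) In Model I, $\mathcal C\le2\pi\epsilon\sqrt{8gnx}+\pi$.*

*Proof.* (a) Let $P_\theta$ be the law of the first $\tau$ actions, and let $Q$ be this law at $g=0$. The two tables can be coupled to differ on at most $n$ users in Model I, and only on the marked users in Model S. Group privacy and joint convexity bound $\mathrm{KL}(P_\theta\|Q)$ by $\epsilon n$ and $\epsilon gn$, respectively.

If the actions are drawn from $Q$ independently of $\theta$, the sum defining $\mathcal C$ is centered and sub-Gaussian with variance proxy $K$. The variational formula for relative entropy gives
$$z\,\mathcal C\le\mathbb E_\theta\mathrm{KL}(P_\theta\|Q)+z^2K/2\qquad\text{for all }z>0.$$
Optimizing $z$ proves (a).

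For (b) and (c), put $f_j(\theta)=\mathbb E[H_j\mid\theta]$ and $s_j=\sqrt{\theta_j(1-\theta_j)}$. The function $f_j$ is a polynomial, and $s_j$ vanishes at the atoms of the prior. Hence
$$\mathcal C=-\frac13\sum_{j<K}\mathbb E\int_0^1\partial_jf_j\,d\theta_j=-\pi\sum_j\mathbb E[s_j\,\partial_jf_j(\theta)].$$

Differentiating the Bernoulli likelihoods gives $\mathcal C=-\pi\sum_u\mathbb EA_u(I)$, where
$$A_u(I)=\mathbf 1\{u\text{ marked}\}\sum_{j:s_j>0}H_j\,\frac{Z_{u,j}-\theta_j}{s_j}\qquad\text{in Model S},$$
$$A_u(I)=\sum_{t\le\tau:\,u_t=u}\ \sum_j\mathbf 1\{I_t=j\}\,H_j\,\frac{g\,s_j(\ell_{t,j}-\mu_j)}{2\mu_j(1-\mu_j)}\qquad\text{in Model I}.$$
The indicators may be inserted because the bits of unmarked users and the losses of unplayed arms do not affect the actions.

Let $A_u(I')$ use the user's original data and the resampled actions. It has mean zero. Condition on $\theta$ and both tables, and apply privacy to the level sets of the positive and negative parts of $A_u$. Since $e^\epsilon-1\le2\epsilon$, averaging gives
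$$|\mathbb EA_u(I)|\le2\epsilon\,\mathbb E|A_u(I')|+2\delta\,\mathbb E\max_{a\in[K]^\tau}|A_u(a)|.\tag{16}$$

In Model S, the variables $(Z_{u,j}-\theta_j)/s_j$ are independent and centered given $\theta$, with variance 1. Thus $\mathbb E|A_u(I')|\le g\sqrt K$, and the expected maximum is at most $gK$. Summing (16) proves (b), since $2\delta gnK\le1$.

In Model I, $\mu_j(1-\mu_j)\ge3/16$ and $s_j^2\le\theta_j$. Therefore
$$\mathbb EA_u(I')^2\le\frac43g^2\sum_{t\le\tau:\,u_t=u}\mathbb E\theta_{I_t}.$$
Cauchy–Schwarz and (15) give $\sum_u\mathbb E|A_u(I')|\le\sqrt{8gnx}$. Each round contributes at most $g$ to the maximum in (16), and $2\delta g\tau\le1$. This proves (c). ∎

## E PROOFS OF MAIN RESULTS

### E.1 Stochastic regret

**Proof of Theorem 5.2.** A block that starts after a valid history has conditional expected regret at most its cost. There are at most $\Lambda^2$ blocks, and $x_n\le2\Phi^{\rm sto}$. Lemma D.2 gives $R_T^{\rm sto}\lesssim\Lambda^{15}\Phi^{\rm sto}$.

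Now suppose the optimal arm is unique, and put $\mathcal H=\sum_{i:\Delta_i>0}1/\Delta_i$. A block with $\sqrt{Kn}\le\Lambda^6\Pi$ has cost $O(\Lambda^{19}\Pi)$.

In any other block, $n>\Lambda^{12}W^2/K\ge2\Lambda^{11}V_sm/\epsilon$ and $x_n\ge W$. So (11) gives $nd'\lesssim\Lambda^{11}(\sqrt{|\mathcal A'|n}+W)$, which implies
$$nd'\lesssim\Lambda^{22}\big(|\mathcal A'|/d'+W\big).$$
We split the regret of such a block into three parts.

1. Champion rounds and audits with $a_i^-=0$ play arms of $\mathcal A'$. They cost nothing if $|\mathcal A'|=1$. Otherwise they cost at most $nd'$, and validity gives $|\mathcal A'|/d'\le2\mathcal H$.
2. By (12) and $S_i\ge n\Delta_i/4$, the other audits cost $O(\Lambda^5(\mathcal H+K/\epsilon))$.
3. By (5) and $\Delta_i\le d$, a survey costs at most $N\sum_{i\in\mathcal A}\Delta_i\le\Lambda^{10}(\mathcal H+2W)$ in expectation.

Summing over the blocks gives $O(\Lambda^{24}(\mathcal H+\Pi))$. ∎

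### E.2 Adversarial regret

**Proof of Theorem 5.1.** Let $i^\star$ be a best arm of the table.

*Before the switch.* Index the blocks by $b$. Write $n_b$ for the length of block $b$ and $a^{(b)}$ for the value of $a_{i^\star}$ during it. Only the last round before the switch can fail the certificate. By (9), whp the regret before the switch is at most
$$1+\sum_b\frac{\Lambda^{14}x_{n_b}+n_ba^{(b-1)}}2-\sum_{b\text{ before the last block}}n_ba^{(b)}.$$
Since $n_b/2\le n_{b-1}$, the terms containing $a^{(b)}$ have a nonpositive sum. This part of the regret is $O(\Lambda^{16}\Phi^{\rm adv})$.

*After the switch.* Condition on the history. The remaining table is fixed, and we pad it to length $T$ with zero losses and fresh users. Put $x=\Phi^{\rm adv}$.

We have $R_0\le T$ and $(1-\kappa)\alpha_{l-1}\le(1-\kappa/2)\alpha_l$. Lemma D.4 therefore gives $R_l\le4\Lambda\alpha_l$ by induction. In particular, $R_M\lesssim\Lambda^{21}x$.

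A probe of arm $i$ replaces the base by $i$ with probability $1/2$. So the expected regret of the actions actually played is
$$\Big(1-\sum_lo_l\Big)R_M+\sum_lo_lR_{l-1}-\sum_l\mathbb E\Big[\frac p2\sum_iY_i(T)\Big],\tag{17}$$
where $p$ and $Y_i$ refer to layer $l$. By (3), each term $o_lR_{l-1}$ is at most a constant times $\Lambda^{14}\alpha_l\gamma(\alpha_l,T)\le2\Lambda^{14}x$.

For the last sum, write $\gamma_U=\gamma(U,T)\le\gamma(x,T)$. We have $c_1c_2\lesssim m^2Kp^2+\Lambda mKp+\Lambda^2$. Under either privacy notion this gives
$$\beta\lesssim\Lambda^8\big(V_am/\epsilon+W/\sqrt{\gamma_U}+U\big).$$
By Lemma D.3, one layer contributes at most a negligible amount plus the expectation of
$$Kp\min\{T,(J+2)D\}\lesssim\Lambda^{24}\Big(\gamma_U\sigma_a+\min\{\gamma_UT,\,W\sqrt{\gamma_U}\}+\gamma_UU\Big).$$

The first and third terms in parentheses are at most $2x$ by (3). The middle inequality of (3) says that $\gamma(x,T)T\le2x$ or $\gamma(x,T)W^2\le2x^2$. So the second term is also at most $2x$.

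There are $\Lambda^6$ layers, and hence (17) is at most $O(\Lambda^{30}x)$. ∎

### E.3 Lower bounds

**Proof of Theorem 5.3.** Every stochastic lower bound also applies to the worst-case adversarial regret, by averaging over tables. It suffices to prove a lower bound for each term of (1) and (2), capped at $T$.

*The terms $\sqrt{KT}$ and $m/\epsilon$.* Without privacy, the worst-case regret on Bernoulli instances is $\Omega(\sqrt{KT})$ (Auer et al., 2002, Theorem 5.1 and its proof). In particular, the quantity $x$ of D.3 is at most a constant times the worst-case regret.

Consider two deterministic instances. In instance $j\in\{1,2\}$, arm $j$ has loss 0 and every other arm has loss 1. For $t\le\min\{T,m\lfloor1/\epsilon\rfloor\}$, group privacy gives $\Pr_1(I_t=1)\le e\Pr_2(I_t=1)+e/T$. Hence
$$\Pr\nolimits_1(I_t\ne1)+\Pr\nolimits_2(I_t\ne2)\ge1/e-1/T.$$
This proves $x\gtrsim\min\{T,m/\epsilon\}$.

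If $K<400$, both rates are $O(\sqrt{KT}+m/\epsilon)$, because $(K\sigma_aT)^{1/3}\le\sigma_a+\sqrt{KT}$. If $T<m/\epsilon$, we already have $x\gtrsim T$. So assume $K\ge400$ and $T\ge m/\epsilon$.

In each case below, either $x>\tau/80$ or Lemmas D.5 and D.6 apply. Let $c>0$ be a small absolute constant. Note that $n\le2T/m$ when $\tau=T$.

*The term $\Psi$.* Use Model I with $\tau=T$ and $g=c\min\{1,W^2/(xT)\}$. Then $\epsilon^2gnx\le2cK^2$, so Lemma D.6(c) gives $\mathcal C\le K/14$. Lemma D.5 yields
$$\min\{T,W^2/x\}\cdot K\Big(\frac T{x^2}+\frac1{\epsilon x}\Big)\lesssim x.$$
Solving for $x$ with each summand gives the two parts of $\Psi$. Thus $x\gtrsim\min\{T,\Psi\}$. By the simplification in Section 3, this completes the stochastic bound for $\delta>0$.

*The $\sigma_s$ terms for $\delta=0$.* Use Model I with $g=1/2$ and $\tau=\min\{T,m\lfloor K/(400\epsilon)\rfloor\}\asymp\sigma_s$. Lemma D.6(a) gives $\mathcal C\le K/\sqrt{200}\le K/14$. By Lemma D.5,
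$$x\gtrsim\min\big\{\sigma_s,\ (K\sigma_s^2)^{1/3}+\sqrt{K\sigma_s/\epsilon}\big\}.$$
If $\sigma_s=T$, this is the required bound. Otherwise $\sigma_s\ge K/\epsilon$, so the second entry is at most $2\sigma_s$ and the required bound follows again.

*The $\sigma_a$ terms.* Use Model S with $\tau=T$ and $g=c\sigma_a/T$. Then $\epsilon gn\le2cV_a$. We get $\mathcal C\le K/14$ from Lemma D.6(a) if $\delta=0$, and from Lemma D.6(b) if $\delta>0$. Lemma D.5 gives $\sigma_a\gamma(x,T)\lesssim x$. Therefore
$$x\gtrsim\min\big\{T,\ (K\sigma_aT)^{1/3}+\sqrt{K\sigma_a/\epsilon}\big\}.\qquad∎$$
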